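# EXPLICIT CONVERGENCE BOUNDS FOR THE ARNOLDI PROCESS WHEN THE EIGENVALUES LIE ON CURVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bellalij, Saad and Sadok bounded the distance from an eigenvector of a diagonalizable matrix to a Krylov subspace. Their convergence factor is explicit for real eigenvalues, but in general it contains unknown phases. This paper shows that the phases can be discarded, at the price of a constant, when the unwanted eigenvalues lie on a finite union of arcs that meet at nonzero angles and have square-Dini continuous tangents. The constant depends only on the arcs. Under the same assumption, a second explicit expression gives, up to a constant, the worst distance over all eigenvector bases for each individual set of expansion coefficients. For tangents with modulus of continuity $(\log 1/t)^{-a}$, the smoothness assumption means $a>1/2$, and the first result is shown to fail for $a=1/2$.

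## 1. Introduction.

The standard analysis of the Arnoldi process estimates the distance from an eigenvector to the Krylov subspace through a polynomial min-max problem on the other eigenvalues. For a real spectrum, Chebyshev alternation solves this problem: at step $m$ its value is given by a Lagrange formula on $m$ eigenvalues. For a complex spectrum, as many as $2m-1$ eigenvalues can be active. Accordingly, the complex case of the main theorem of Bellalij, Saad and Sadok [2, Theorem 5.5] contains $m$ phases, which are known only after the optimization problem has been solved. See also [3].

The closest earlier work on removing these phases is that of Liesen and Tichý [7], who studied the same min-max problem for GMRES. In our notation, they showed that the Lagrange formula is accurate to within a factor $\sqrt{m(N-m)}$, where $N$ is the order of the matrix. They conjectured that the factor $4/\pi$ suffices, and verified this at certain steps for roots of unity [8]. Recently, Buchecker, Eichinger, Rubin and Wennman [4] used the Lagrange formula to find the asymptotics of Chebyshev polynomials on a whole analytic arc. A spectrum, however, can be an arbitrary finite subset of a curve, with clusters and gaps on every scale.

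Here the unwanted eigenvalues lie on a fixed system of sufficiently smooth arcs. Closed curves, corners, branch points, transversal crossings and several components are allowed, but cusps and tangential contacts are not. Theorem 5.3 shows that the Lagrange formula is then accurate to within a constant independent of $N$, of $m$, of the distribution of the eigenvalues, and of the position of the wanted eigenvalue. It also gives an explicit bound for the non-normal case that is optimal, up to that constant, for every choice of expansion coefficients. Theorem 5.4 shows that the smoothness assumption is sharp on the logarithmic scale.

The proof combines an alternation theorem on plane graphs (Section 3) with an estimate for rational functions whose zeros and poles interlace on a graph (Section 4).

## 2. Background.

Let $A\in\mathbb C^{N\times N}$ be diagonalizable, with eigenvalues $\lambda_j$ and unit eigenvectors $u_j$, and let $v=\sum_j\alpha_ju_j$. We assume that the $\lambda_j$ are distinct and the $\alpha_j$ nonzero. This can always be arranged by restricting $A$ to the smallest invariant subspace containing $v$. For $1\le m<N$, let $\mathcal P_m$ be the orthogonal projector onto $\mathbb K_m=\operatorname{span}\{v,Av,\dots,A^{m-1}v\}$. Put $E=\{\lambda_2,\dots,\lambda_N\}$.

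### 2.1. The known bound.

Define
$$\epsilon_1^{(m)}=\min_{\deg p<m,\ p(\lambda_1)=1}\ \max_E|p|,\qquad \eta_1^{(m)}=\frac{\epsilon_1^{(m)}}{1+\epsilon_1^{(m)}}.$$
The bound of [2, Theorem 5.5] is
$$\|(I-\mathcal P_m)u_1\|_2\le\frac{\|\alpha\|_1}{|\alpha_1|}\,\eta_1^{(m)},\tag{2.1}$$
with $\|\alpha\|_2$ in place of $\|\alpha\|_1$ when $A$ is normal. One way to see it is to approximate $\alpha_1u_1$ by $p(A)v/(1+\epsilon_1^{(m)})$, with $p$ optimal. If all eigenvalues are real, or if $m=N-1$, then [2] gives $\eta_1^{(m)}=1/(1+L_m)$, where
$$L_m=\min_{S\subset E,\ |S|=m}\ \sum_{x\in S}\ \prod_{y\in S\setminus\{x\}}\frac{|y-\lambda_1|}{|y-x|}.\tag{2.2}$$
In the remaining cases, the moduli of the products are replaced by the complex products times unknown unimodular numbers.

### 2.2. A weighted problem.

For a finite set $X$, write $\pi_X(z)=\prod_{x\in X}(z-x)$. Given a weight $w>0$ on $X$ and $1\le m\le|X|$, define
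$$t_m(X,w)=\min_{p\text{ monic},\ \deg p=m-1}\ \max_Xw|p|,\qquad J(q)=\sum_{x\in X}\frac{|q(x)|}{w(x)|\pi_X'(x)|},$$
$$L_m(X,w)=\min_{S\subset X,\ |S|=m}\ \sum_{x\in S}\frac1{w(x)|\pi_S'(x)|}=\min_{S\subset X,\ |S|=m}J(\pi_{X\setminus S}).$$
If $p$ and $q$ are monic of degrees $m-1$ and $|X|-m$, the residues of $pq/\pi_X$ sum to $1$. Hence, for every such $q$,
$$t_m(X,w)J(q)\ge1,\qquad\text{and in particular}\qquad t_m(X,w)L_m(X,w)\ge1.\tag{2.3}$$

Write $z^*=1/(z-\lambda_1)$. The polynomials with $\deg p<m$ and $p(\lambda_1)=1$ are exactly the functions $(z^*)^{1-m}q(z^*)$ with $q$ monic of degree $m-1$. Also $|y-\lambda_1|/|y-x|=|x^*|/|x^*-y^*|$. Therefore
$$\epsilon_1^{(m)}=t_m(E^*,w),\qquad L_m=L_m(E^*,w),\qquad\text{where } w(x)=|x|^{1-m}.\tag{2.4}$$

### 2.3. The curves.

A *plane graph* is a finite union of Jordan arcs, called edges, that meet only at common endpoints. The endpoints are its vertices.

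**DEFINITION 2.1.** A plane graph $G$ is *admissible* if the following conditions hold.

1. Each edge has a $C^1$ arclength parametrization $\gamma$ on a closed interval, with $|\gamma'(s)-\gamma'(t)|\le\omega(|s-t|)$, where $\omega$ is nondecreasing and
$$\int_0^1\frac{\omega(t)^2}{t}\,dt<\infty.\tag{2.5}$$
2. Edges with a common endpoint leave it in different directions.

Condition (2.5) holds for all arcs with Hölder continuous tangent.

## 3. Analysis in terms of flows.

Let $G$ be a connected plane graph with rectifiable edges and bounded faces $\Omega_1,\dots,\Omega_g$. A *subgraph* $H$ is a finite union of points and closed subarcs of edges. Its Euler characteristic $\chi(H)$ is the number of components minus the number of independent cycles. Thus $\chi(G)=1-g$.

We say that a finitely supported, integer-valued measure $\nu$ on $G$ *interlaces* if
$$\nu(G)=\chi(G),\qquad \nu(H)\le\chi(H)\quad\text{for every subgraph }H.\tag{3.1}$$
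Positive charges will be poles and negative charges will be zeros. Condition (3.1) and its connection with orientations are familiar from the theory of divisors on metric graphs [1].

**LEMMA 3.1.** *If $\nu$ interlaces, then $|\nu(I)|\le1$ for every interval $I$ in an open edge, and $1-\deg x\le\nu(x)\le1$ at every vertex $x$. In particular, the charges in an open edge are $\pm1$ and alternate in sign.*

*Proof.* Since $\nu$ has finite support, we may take $I$ closed or open. The upper bounds are instances of (3.1). Removing an open interval increases $\chi(G)$ by $1$, and removing a small open star at $x$ increases it by $\deg x-1$. Applying (3.1) to the remaining subgraph gives the lower bounds. $\square$

On an interval, equioscillation can be obtained by varying the zeros of a polynomial, as in Fenton's method of sums of translates; see [5]. The next theorem does this on a graph. Each bounded face requires one extra zero and allows one sign to be prescribed.

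**THEOREM 3.2.** *Let $X\subset G$ be finite and nonempty, let $W>0$ on $X$, and let $m\ge1$. Choose points $\zeta_i\in\Omega_i$ and signs $s_i=\pm1$. There is a monic polynomial $P$ of degree $m-1+g$, with all zeros on $G$ and with $s_iP(\zeta_i)>0$ for all $i$, for which one of the following holds:*

1. *$P$ vanishes on $X$.*
2. *$W|P|$ attains a positive maximum over $X$ at every point of a set $S\subset X$ with $|S|=m$, and the counting measure of $S$ minus that of the zeros of $P$ interlaces.*

*Proof.* Make the points of $X$ vertices, orient the edges, and fix a vertex $o$. A *flow* is a real function $F$ of bounded variation on each open edge. Its boundary is the measure defined by
$$\int f\,d(\partial F)=\sum_e\int_eF\,df$$
for Lipschitz $f$. Inside an edge, $\partial F=-dF$. At a vertex, $\partial F$ is the sum of the incoming limits of $F$ minus the sum of the outgoing limits. Put
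$$B=m\delta_o+\sum_{x\text{ vertex}}(\operatorname{indeg}x-1)\delta_x.$$
This measure has total mass $m-1+g$.

*Step 1: a family of polynomials.* Let $\Sigma$ be the simplex of nonnegative measures of mass $m$ on $X$, and let $\mu$ be arclength on $G$, normalized to mass $m$. For $x\in X$, let $F_x$ be the unit flow along a path from $o$ to $x$. Choose $F_\mu$, continuous on each edge, with $\partial F_\mu=\mu-m\delta_o$. It can be obtained by taking on each edge the $\mu$-mass ahead of the current point and adding path flows from $o$. Let $c_i$ be the unit flow around the positively oriented boundary of $\Omega_i$. Its winding number about $\zeta_j$ is $\delta_{ij}$.

Fix $0<\varepsilon<1$. For $(\sigma,\theta)\in\Sigma\times\mathbb R^g$, set
$$F=(1-\varepsilon)\sum_{x\in X}\sigma(x)F_x+\varepsilon F_\mu+\sum_i\theta_ic_i,\qquad Y=\partial\lfloor F\rfloor+B.$$
Since $F$ is strictly decreasing on each edge, $Y\ge0$ inside the edges. At a vertex $x$, every incoming limit of $\lfloor F\rfloor+1$ is strictly larger than that of $F$, and every outgoing limit of $\lfloor F\rfloor$ is strictly smaller than that of $F$. Hence
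$$Y(x)>\partial F(x)+m\delta_o(x)-1\ge-1.$$
As $Y$ is integer-valued, it is nonnegative. It therefore counts the zeros of a monic polynomial $P$ of degree $m-1+g$. For $z\notin G$,
$$P(z)=\prod_{x\text{ vertex}}(z-x)^{B(x)}\ \exp\int_G\lfloor F(y)\rfloor\frac{dy}{y-z}.\tag{3.2}$$
The flow $F$ takes integer values at only finitely many points. By dominated convergence in (3.2), $P$ depends continuously on $(\sigma,\theta)$. The same formula gives
$$\arg P(\zeta_i)=2\pi\theta_i+b_i(\sigma,\theta)\pmod{2\pi},$$
where $b_i$ is continuous and bounded independently of $\sigma$, $\theta$ and $\varepsilon$.

*Step 2: a fixed point.* Associate with $(\sigma,\theta)$ all pairs $(\sigma',\theta')$ such that $\sigma'\in\Sigma$ is supported on the maximizers of $W|P|$ in $X$, and $2\pi\theta_i'=\arg s_i-b_i(\sigma,\theta)$. This correspondence has a closed graph and nonempty convex values. It maps $\Sigma\times[-R,R]^g$ into itself for some $R$ independent of $\varepsilon$. Kakutani's theorem gives a fixed point.

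Let $\varepsilon\to0$ along a sequence for which $\sigma$, $\theta$ and $P$ converge. By Helly's selection theorem, we may assume that $\lfloor F\rfloor$ converges pointwise to an integer-valued flow $\kappa$. In the limit, $F$ is constant on each edge, and
$$\partial F=\sigma-m\delta_o,\qquad\kappa\le F\le\kappa+1,\qquad Y=\partial\kappa+B.$$
The measure $\sigma$ is still supported on the maximizers of $W|P|$. Since the zeros remain on $G$, we still have $s_iP(\zeta_i)>0$.

*Step 3: rounding.* Add an auxiliary vertex, an arc to it from each $x\in X$ carrying $\sigma(x)$, and an arc from it to $o$ carrying $m$. Together with $F$, this gives a circulation, which we round in the classical way. No vertex meets exactly one arc with a nonintegral value, so these arcs, if there are any, contain a cycle. Push flow around it until a value becomes integral, and repeat.

We obtain an integral flow $F'$ with $\lfloor F\rfloor\le F'\le\lceil F\rceil$ and $\partial F'=S-m\delta_o$. Here $S$ is a nonnegative integer-valued measure of mass $m$, supported in $\operatorname{supp}\sigma$. The flow $\xi=F'-\kappa$ takes only the values $0$ and $1$.

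Put $\nu=S-Y$. Given a subgraph $H$, subdivide $G$ so that $H$ consists of vertices and whole edges and $\xi$ is constant on each open edge. This does not change $B$. At every vertex,
$$\nu(x)=1-\sum_{e\text{ entering }x}(1-\xi_e)-\sum_{e\text{ leaving }x}\xi_e.$$
Thus each edge contributes $-1$ at exactly one of its endpoints. Summing over the vertices of $H$ gives $\nu(H)\le\chi(H)$, with equality for $H=G$.

If $P$ does not vanish on all of $X$, then $Y=0$ on $\operatorname{supp}S$. At these points $S(x)=\nu(x)\le1$, so $S$ counts $m$ distinct points. $\square$

## 4. Analysis in terms of residues.

We use the following classical fact. If $x_1<y_1<x_2<\dots<y_{k-1}<x_k$, then the residues of
$$\prod_{j<k}(z-y_j)\Big/\prod_{j\le k}(z-x_j)\tag{4.1}$$
are positive and sum to $1$. We need an analogue for the inverted graphs $G^*$, uniformly in $\lambda_1$, so we first isolate the properties that matter.

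Call a real function $f$ on an interval *$K$-tame* if the interval can be cut into at most $K$ open subintervals on each of which $f=\log|R|+f_0$, where $R$ is a real rational function of degree at most $K$ and $f_0$ has variation at most $K$. Sums and differences of two $K$-tame functions are $2K$-tame.

*A bounded $K$-tame function has variation bounded in terms of $K$ and $\sup|f|$.* Indeed, on each subinterval, $\log|R|$ has bounded oscillation and at most $2K$ intervals of monotonicity.

**DEFINITION 4.1.** A connected plane graph $G$ with at most $K$ edges is *$K$-regular* if its edges have parametrizations $\gamma:[0,\ell]\to\mathbb C$ with the following properties.

- **(R1)** On each edge, $K^{-1}|s-t|\le|\gamma(s)-\gamma(t)|\le K|s-t|$. The path metric $d$ defined by parameter length satisfies $d(x,y)\le K|x-y|$.
- **(R2)** For each edge and each $z\in G$, the function $\log|\gamma(s)-z|$ is $K$-tame.
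- **(R3)** Each bounded face $\Omega_i$ contains a point $\zeta_i$ with $\operatorname{diam}\Omega_i\le K\operatorname{dist}(\zeta_i,G)$.

**LEMMA 4.2.** *Let $\nu$ interlace on a $K$-regular graph $G$, and put*
$$\tilde\nu=\nu+\sum_i\delta_{\zeta_i},\qquad r(z)=\prod_x(z-x)^{-\tilde\nu(x)}.$$
*The sum of the moduli of the residues of $r$ in the open edges of $G$ is bounded by a constant depending only on $K$.*

*Proof.* All constants, including those implicit in $\asymp$, depend only on $K$. Note that $\tilde\nu$ has total mass $1$. Fix an open edge $e=\gamma((0,\ell))$ containing a pole, with endpoints $x_0=\gamma(0)$ and $x_1=\gamma(\ell)$. By symmetry, it suffices to sum over the poles $z=\gamma(s)$ with $0<s\le\ell/2$. For $x\in e$, let $s_x$ be its parameter. Define
$$\tau(x)=d(x_0,x)\quad(x\in G\setminus e),\qquad\tau(\zeta_i)=K(1+K)|\zeta_i-x_0|.$$

*Step 1: comparison with a line.* For $x\in G\setminus e$, a path from $z$ to $x$ passes through $x_0$ or $x_1$, and $\tau(x)\le\ell+d(x_1,x)$. Hence
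$$\tfrac13(s+\tau(x))\le d(z,x)\le s+\tau(x).$$
By (R1), $|z-x|\asymp s+\tau(x)$.

The same comparison holds for $x=\zeta_i$. Indeed, $\partial\Omega_i$ contains a vertex $y$, and (R3) gives
$$s\le C|z-y|\le C(1+K)|z-\zeta_i|.$$
Since $|z-x_0|\le Ks$, the triangle inequality gives $|z-\zeta_i|\asymp s+\tau(\zeta_i)$.

Put
$$f(x)=\log\frac{|z-x|}{|s-s_x|}\quad(x\in e\setminus\{z\}),\qquad f(x)=\log\frac{|z-x|}{s+\tau(x)}\quad(x\notin e).$$
This function is bounded. On each edge other than $e$, $\tau$ is piecewise linear with at most two pieces. By (R2), $f$ is tame on every edge, and so has bounded variation there. Summation by parts and Lemma 3.1 give $|\sum_{x\ne z}\tilde\nu(x)f(x)|\le C$. Therefore
$$|\operatorname{res}_zr|\le C\,\Phi(s)\prod_{x\in e\setminus\{z\}}|s-s_x|^{-\nu(x)},\qquad\Phi(s)=\prod_{x\notin e}(s+\tau(x))^{-\tilde\nu(x)}.\tag{4.2}$$

*Step 2: the charges outside $e$.* Let $a=1$ if the first charge in $e$ is a zero, and $a=0$ otherwise. Define $a'$ in the same way for the last charge. By Lemma 3.1,
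$$\max_{0\le t'<\ell}\nu(\gamma((0,t']))=1-a,\qquad\nu(e)=1-a-a'.$$
Put $n(t)=\tilde\nu\{x\notin e:\tau(x)\le t\}$. Then $n(t)=a+a'$ for large $t$, and
$$\log\Phi(s)=-(a+a')\log s+\int_0^\infty\frac{n(t)-a-a'}{s+t}\,dt.\tag{4.3}$$

The ball $H_t=\{x\in G:d(x_0,x)\le t\}$ is connected. By (R1) and (R3), it contains $\partial\Omega_i$ whenever $\tau(\zeta_i)\le t$. Boundaries of distinct bounded faces are independent cycles, so
$$\chi(H_t)+\#\{i:\tau(\zeta_i)\le t\}\le1.\tag{4.4}$$
We combine this with (3.1) in three ranges of $t$.

- If $t<d(x_0,x_1)$, then $H_t\cap e=\gamma((0,t])$. Replacing this dangling arc by $\gamma((0,t'])$, for any $0\le t'<\ell$, does not change $\chi$. Hence $n(t)+\nu(\gamma((0,t']))\le1$ for all such $t'$, which gives $n(t)\le a$.
- If $t\ge\ell$, then $e\subset H_t$. Hence $n(t)\le1-\nu(e)=a+a'$.
- If $d(x_0,x_1)\le t<\ell$, then $H_t\cap e$ consists of at most two intervals. Lemma 3.1 gives $n(t)\le3$.

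By (R1), $d(x_0,x_1)\ge\ell/K^2$. The integral in (4.3) is therefore at most $-a'\log((s+\ell)/s)+6\log K$, and
$$\Phi(s)\le K^6s^{-a}\ell^{-a'}.$$

*Step 3: summation.* Insert this bound in (4.2). If $a=1$, regard $s^{-1}$ as an extra pole at parameter $0$. If $a'=1$, the factor belonging to the last zero is at most $\ell$ and is absorbed by $\ell^{-1}$. The remaining charges alternate, beginning and ending with a pole.

Thus $|\operatorname{res}_zr|$ is at most a constant times the residue at $s$ of a function of the form (4.1). That function does not depend on $z$, and its residues sum to $1$. $\square$

## 5. Analysis in terms of eigenvalues.

### 5.1. The min-max problem.

The polynomials of Theorem 3.2 have $g$ zeros too many. The prescribed signs allow us to remove them.

**THEOREM 5.1.** *For every finite subset $X$ of a $K$-regular graph, every weight $w>0$, and every $1\le m\le|X|$,*
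$$1\le t_m(X,w)L_m(X,w)\le C(K).$$

*Proof.* The first inequality is (2.3). Both quantities are continuous in the distinct points of $X$, so we may assume that $X$ contains no vertex. Put $Z(z)=\prod_i(z-\zeta_i)$, with $\zeta_i$ from (R3), and $W=w/|Z|$.

For a choice of signs, take $P$ from Theorem 3.2, and let $h=\max_XW|P|$. If $h>0$, Lemma 4.2 gives
$$hL_m(X,w)\le\sum_{x\in S}\frac{h}{w(x)|\pi_S'(x)|}=\sum_{x\in S}\left|\operatorname{res}_x\frac{P}{Z\pi_S}\right|\le C(K).$$
So $h\le C(K)/L_m(X,w)$ in all cases.

The $2^g$ choices of signs give one vector $(P(\zeta_i))_i$ in each open orthant of $\mathbb R^g$. No linear functional is positive on all these vectors, so their convex hull contains $0$. The corresponding convex combination $\bar P$ of the polynomials is monic and divisible by $Z$. Then $p=\bar P/Z$ is monic of degree $m-1$, and
$$w|p|=W|\bar P|\le C(K)/L_m(X,w)\quad\text{on }X.\qquad\square$$

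Uniformity in the wanted eigenvalue comes from the following lemma, which is proved in Appendix 1.

**LEMMA 5.2.** *Every admissible graph is contained in an admissible graph $\tilde G$ whose images $\tilde G^*$ under $z\mapsto1/(z-\lambda_1)$ are $K$-regular, with the same $K$ for all $\lambda_1\notin\tilde G$.*

### 5.2. The main result.

In addition to (2.2), define
$$D_m(\alpha)=\min_{T\subset E,\ |T|=m-1}\ \sum_{j=2}^N\frac{|\alpha_j|}{|\alpha_1|}\prod_{y\in T}\frac{|\lambda_j-y|}{|\lambda_1-y|}.$$

**THEOREM 5.3.** *For every admissible graph $G$ there is a constant $C_G\ge1$ such that the following statements hold whenever $\lambda_2,\dots,\lambda_N\in G$, $\lambda_1\in\mathbb C\setminus E$ and $1\le m<N$.*

1. *The convergence factors satisfy*
$$\frac1{L_m}\le\epsilon_1^{(m)}\le\frac{C_G}{L_m},\qquad\frac1{1+L_m}\le\eta_1^{(m)}\le\frac{C_G}{C_G+L_m}.\tag{5.1}$$
*Consequently,*
$$\|(I-\mathcal P_m)u_1\|_2\le\frac{\|\alpha\|_1}{|\alpha_1|}\,\frac{C_G}{C_G+L_m},$$
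*with $\|\alpha\|_2$ in place of $\|\alpha\|_1$ if $A$ is normal.*

2. *Fix the eigenvalues and the coefficients $\alpha_j$. Let $U=[u_1,\dots,u_N]$ range over all bases of unit vectors, with $A=U\operatorname{diag}(\lambda_j)U^{-1}$ and $v=U\alpha$. Then*
$$\min\{1,D_m(\alpha)/C_G\}\le\sup_U\|(I-\mathcal P_m)u_1\|_2\le\min\{1,D_m(\alpha)\}.\tag{5.2}$$

*Proof.* If $\lambda_1\notin\tilde G$, then Theorem 5.1 and Lemma 5.2 give
$$1\le t_k(E^*,w)L_k(E^*,w)\le C_G\tag{5.3}$$
for all weights and all $1\le k<N$. By continuity, this also holds for $\lambda_1\in\tilde G\setminus E$. Part 1 follows from (2.4) and (2.1).

For part 2, put
$$\Delta=\min_{\deg p<m,\ p(\lambda_1)=1}\ \sum_{j=2}^N\frac{|\alpha_j|}{|\alpha_1|}|p(\lambda_j)|.$$
Then $0<\Delta\le D_m(\alpha)$. Choose $w$ on $E^*$ so that
$$\frac1{w(\lambda_j^*)|\pi_{E^*}'(\lambda_j^*)|}=\frac{|\alpha_j|}{|\alpha_1|}|\lambda_j^*|^{1-m}.$$
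With this weight, $\Delta$ is the minimum of $J(q)$ over monic $q$ of degree $m-1$, and $D_m(\alpha)=L_{N-m}(E^*,w)$. By (2.3) and (5.3),
$$\Delta\ge1/t_{N-m}(E^*,w)\ge D_m(\alpha)/C_G.$$

It remains to show that the supremum in (5.2) equals $\min\{1,\Delta\}$. Approximating $u_1$ by $0$ or by $p(A)v/\alpha_1$ shows that it is no larger. Conversely, the Hahn–Banach theorem gives numbers $c_j$, with $c_1=\Delta$ and $|c_j|\le1$ for $j\ge2$, such that
$$\sum_{j=1}^Nc_j\alpha_jp(\lambda_j)=0\qquad(\deg p<m).$$
Let $e_j$ be the coordinate vectors. For $0<\rho<\min\{1,1/\Delta\}$, take
$$u_1=\rho\Delta e_1\pm\sqrt{1-\rho^2\Delta^2}\,e_2,\qquad u_j=\rho c_je_1+\sqrt{1-\rho^2|c_j|^2}\,e_j\quad(j\ge2).$$
For at least one sign, $u_1$ is not parallel to $u_2$, and the vectors then form a basis. By construction $e_1\perp\mathbb K_m$, so $\|(I-\mathcal P_m)u_1\|_2\ge\rho\Delta$. Now let $\rho$ increase to $\min\{1,1/\Delta\}$. $\square$

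The upper bound in (5.2) is elementary and holds for every spectrum. What is new is its optimality for each $\alpha$. In particular, on $G$ it never exceeds $C_G$ times the bound (2.1). It can be smaller than (2.1) by an arbitrarily large factor, as one sees by letting all but $m-1$ of $\alpha_2,\dots,\alpha_N$ tend to zero.

For $\lambda_1=0$, the number $\epsilon_1^{(m)}$ is the worst-case relative GMRES residual at step $m-1$ for a normal matrix with spectrum $E$ [6]. Thus, for spectra on $G$, (5.1) replaces the factor $\sqrt{m(N-m)}$ of [7] by $C_G$, however close the origin is to the spectrum.

**Example 1.** Take $\lambda_1=1$, $E=\{2,2+i,3\}$ and $m=2$, as in [2]. There $\eta_1^{(2)}=1/(1+\sqrt5)$, while (2.2) gives $L_2=1+\sqrt2$. So the constant in (5.1) cannot in general be $1$.

**Example 2.** Let $f$ be a trigonometric polynomial with nonvanishing derivative, whose curve has finitely many self-intersections, all transversal. The circulant matrices with symbol $f$ have their eigenvalues on one admissible graph. A single constant therefore serves for all orders, steps and wanted eigenvalues, and for all matrices similar to these circulants.

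### 5.3. The smoothness threshold.

If $\omega(t)=O((\log1/t)^{-a})$ as $t\to0$, then (2.5) holds for every $a>1/2$. This range cannot be enlarged.

**THEOREM 5.4.** *There are a $C^1$ Jordan arc $\Gamma$, whose unit tangent has modulus of continuity $O((\log1/t)^{-1/2})$, and a point $\lambda_1\notin\Gamma$, such that $\epsilon_1^{(m)}L_m$ is unbounded over finite sets $E\subset\Gamma$ and $m\le|E|$.*

The construction is in Appendix 2. Since $\epsilon_1^{(m)}\le1$, the product $\eta_1^{(m)}(1+L_m)$ is unbounded as well.

## 6. Conclusion.

For eigenvalues on an admissible graph, the unknown phases in the bound of [2] affect its value only by a constant factor. On the logarithmic scale of smoothness, the exact threshold for this statement is the exponent $1/2$.

Some limitations remain. The proof does not give the best value of $C_G$, and it does not cover cusps. We have not shown that (2.5) is necessary for every modulus of continuity. Finally, as in [2], the results concern the distance from an eigenvector to the Krylov subspace, and convergence of the Ritz vectors requires a further argument.

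## Appendix 1: Proof of Lemma 5.2.

Join vertices of $G$ by simple polygonal arcs across faces, leaving the vertices in new directions, first to merge components and then to merge blocks. This gives a connected admissible graph without cut points. We call it $G$ again, and scale it to have diameter $1$. All constants below depend only on $G$.

The edges are $C^1$ and meet at nonzero angles, so compactness gives three properties. On each edge, $|\gamma(s)-\gamma(t)|\asymp|s-t|$. Any $x,y\in G$ are joined in $G$ by a path of length at most $C|x-y|$. Finally, the faces are Lipschitz domains, so for every face $\Omega$, every $x\in\partial\Omega$ and every $0<t\le1$,
$$\text{there is }\zeta\in\Omega\text{ with }|\zeta-x|\le t\text{ and }\operatorname{dist}(\zeta,G)\ge ct.\tag{A.1}$$

**LEMMA A.1.** *Let $\gamma$ be a closed subarc of an edge, parametrized by arclength. Let $z\in\mathbb C$, let $\gamma(t)$ be a point of the subarc nearest to $z$, and put $\delta=|\gamma(t)-z|$. Then*
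$$f(s)=\log\frac{|\gamma(s)-z|}{\delta+|s-t|}$$
*has supremum norm and variation at most $C$.*

*Proof.* Boundedness follows from
$$\max\{\delta,\tfrac12|\gamma(s)-\gamma(t)|\}\le|\gamma(s)-z|\le\delta+|s-t|.$$

Suppose that $\delta=0$, and put $b=(\gamma(s)-\gamma(t))/((s-t)\gamma'(s))$. This is an average of unimodular numbers within $\omega=\omega(|s-t|)$ of $1$. Hence $|1-b|\le\omega$ and $0\le1-\operatorname{Re}b\le\omega^2/2$. Also $|b|\ge c$. Therefore
$$(s-t)f'(s)=\operatorname{Re}\frac1b-1=\frac{(1-\operatorname{Re}b)-|1-b|^2}{|b|^2}=O(\omega^2),$$
and (2.5) bounds the variation.

If $\delta>0$, then
$$f'(s)=\operatorname{Re}\frac{\gamma'(s)}{\gamma(s)-z}-\frac{\operatorname{sign}(s-t)}{\delta+|s-t|}.$$
This is $O(1/\delta)$ for $|s-t|\le\delta$. Elsewhere it differs by $O(\delta/|s-t|^2)$ from the corresponding expression for $z=\gamma(t)$. Both additional contributions have bounded integrals. $\square$

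*Verification of (R1) and (R2).* Split each edge at a point nearest to $\lambda_1$, and start the parametrization of each piece at that point. With $\delta=|\gamma(0)-\lambda_1|$, Lemma A.1 gives $|\gamma(s)-\lambda_1|\asymp\delta+s$. Parametrize the image by $\hat s=1/\delta-1/(\delta+s)$. Since
$$|x^*-y^*|=\frac{|x-y|}{|x-\lambda_1||y-\lambda_1|},\tag{A.2}$$
we have $|\gamma(s)^*-\gamma(t)^*|\asymp|\hat s-\hat t|$. This is the first part of (R1). Property (R2) follows from (A.2) and two applications of Lemma A.1, because $s$ is a fractional linear function of $\hat s$.

For the second part of (R1), take $x,y\in G$ with $a=|x-\lambda_1|\le|y-\lambda_1|$. Suppose first that $|x-y|\le c_1a$, with $c_1$ small. A path of length at most $C|x-y|$ joining them stays at distance at least $a/2$ from $\lambda_1$. Its image has parameter length at most $C|x-y|/a^2\le C'|x^*-y^*|$.

Now suppose that $|x-y|>c_1a$. Then $a<1/c_1$ and $|x^*-y^*|\ge c/a$. The part of $G$ within distance $c_2a$ of $\lambda_1$, if nonempty, lies in a set $V$ of diameter at most $Cc_2a$, which is either an open subarc of an original edge or an open star at an original vertex. If that part is empty, take $V=\emptyset$.

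For small $c_2$, the set $V$ misses $x$ and $y$, and $G\setminus V$ is connected because $G$ has no cut point. A simple path from $x$ to $y$ in $G\setminus V$ consists of a bounded number of subarcs of edges. Their images lie in $|z|\le1/(c_2a)$. By the first part of (R1), their total parameter length is at most $C/a\le C'|x^*-y^*|$.

*Verification of (R3).* The bounded faces of $G^*$ are the images of the faces $\Omega$ of $G$, on the sphere, that do not contain $\lambda_1$. Put $\delta=\operatorname{dist}(\lambda_1,\Omega)$.

If $\delta\le1$, then (A.1) gives $\zeta\in\Omega$ with $|\zeta-\lambda_1|\le2\delta$ and $\operatorname{dist}(\zeta,G)\ge c\delta$. We have $\operatorname{diam}\Omega^*\le2/\delta$, while for $x\in G$,
$$|x^*-\zeta^*|\ge\frac{|x-\zeta|}{2\delta(|x-\zeta|+2\delta)}\ge\frac{c'}\delta.$$

If $\delta>1$, then $\lambda_1$ is outside the convex hull of $G$, so $\Omega$ is bounded. Take $\zeta\in\Omega$ with $\operatorname{dist}(\zeta,G)\ge c$. By (A.2), $\operatorname{diam}\Omega^*\le\delta^{-2}$ and $\operatorname{dist}(\zeta^*,G^*)\ge c/(4\delta^2)$. $\square$

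## Appendix 2: Proof of Theorem 5.4.

Take $\lambda_1=0$. Inversion preserves the stated smoothness of an arc that avoids $0$. By (2.4), it suffices to construct such an arc on which $t_m(\cdot,w)L_m(\cdot,w)$ is unbounded for $w(x)=|x|^{1-m}$.

*Step 1: the arc.* Fix a sufficiently large integer $k_0$. For $k\ge k_0$, put
$$r_k=((k-1)!)^{-12},\qquad\beta_k=(k\log k)^{-1/2},\qquad(b_1,b_2,b_3)=(0,\,1+i\beta_k,\,2).$$
Let $X_{k_0}=\{1\}$. Each $x\in X_k$ has the three children $x+r_kb_j$, and these form $X_{k+1}$. All descendants of $x$ are within $3r_k$ of it.

Choose a smooth function $\phi$ supported in $[1/2,3/2]$ and equal to $1$ on $[3/4,5/4]$. Set
$$h=\sum_{k\ge k_0}h_k,\qquad h_k(s)=\beta_kr_k\sum_{x\in X_k}\phi\Big(\frac{s-\operatorname{Re}x}{r_k}\Big).$$
For a constructed point $z$, the value $h_k(\operatorname{Re}z)$ is $\beta_kr_k$ if its ancestry uses the middle child at level $k$, and is $0$ otherwise. Thus the graph of $h$ over $[1/2,2]$ contains every $X_k$.

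For $k'>k$, the function $h_k$ is locally constant on the support of $h_{k'}$. The derivatives $h_k'$ therefore have disjoint supports. Since $|h_k'|\le C\beta_k$ and $|h_k''|\le C\beta_k/r_k$, we have $h\in C^1$ and
$$|h'(s+t)-h'(s)|\le C\sup_k\beta_k\min\{1,t/r_k\}\le C'(\log1/t)^{-1/2}$$
for small $t>0$. The last inequality uses $\beta_k\le\sqrt{12}(\log1/r_k)^{-1/2}$, together with the facts that $(\log1/t)^{-1/2}$ increases and $t^{-1}(\log1/t)^{-1/2}$ decreases near $0$.

*Step 2: a local approximation.* Fix $k_1>k_0$ and put $X=X_{k_1}$. A *cluster* $Q$ of level $k$ is the set of descendants in $X$ of a point $x_Q\in X_k$. There are $d=(|X|-1)/2$ clusters of level less than $k_1$. For such a cluster, let $Q_1,Q_2,Q_3$ be its children and $Q^{(l)}$ its ancestor of level $l$. Put
$$\delta=k^{-2},\qquad V_k=\{\xi:|\xi|\le4,\ |\xi-b_j|\ge\delta\text{ for }j=1,2,3\}.$$
The regions $x_Q+r_kV_k$ are pairwise disjoint and do not meet $X$.

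For a complex measure $\mu$ on $X$, define
$$\hat\mu(z)=\sum_{x\in X}\frac{\mu(x)}{z-x},\qquad R_Q(\xi)=\sum_{j=1}^3\frac{\mu(Q_j)}{\xi-b_j}.$$
Points of $Q_j$ are within $3k^{-12}r_k$ of $x_Q+r_kb_j$. Points whose last common ancestor with $Q$ has level $l<k$ are at distance at least $r_l/2$ from $x_Q+r_kV_k$. Hence, for $\xi\in V_k$,
$$|r_k\hat\mu(x_Q+r_k\xi)-R_Q(\xi)|\le e_Q:=6k^{-8}|\mu|(Q)+2\sum_{k_0\le l<k}\frac{r_k}{r_l}|\mu|(Q^{(l)}).\tag{A.3}$$
Write $\|\mu\|=|\mu|(X)$. Since $\sum_{l<k}3^{k-l}r_k/r_l\le6(k-1)^{-12}$, we have
$$\sum_{Q\text{ of level }k}e_Q\le7k^{-8}\|\mu\|.\tag{A.4}$$

First take $\mu$ to be the uniform probability measure. Then $e_Q\le7k^{-8}\mu(Q)$, and the zeros of $R_Q$ are
$$y_\pm=1+\tfrac13\Big(i\beta_k\pm\sqrt{3-\beta_k^2}\Big).$$
On $|\xi-y_+|=\delta$ we have $|R_Q|\ge c\delta\mu(Q)$. By Rouché's theorem, $\pi_X'$ has a zero $y_Q$ within $\delta r_k$ of $x_Q+r_ky_+$. Define
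$$p(z)=\prod_Q(z-y_Q),\qquad q_0=\frac{\pi_X'}{|X|\,p},\qquad J_0(q)=\sum_{x\in X}\left|\frac{p(x)q(x)}{\pi_X'(x)}\right|.$$
Both $p$ and $q_0$ are monic of degree $d$, the polynomial $p$ has no zero in $X$, and $J_0(q_0)=1$.

*Step 3: polynomials with zeros in $X$.* Let $q$ be monic of degree $d$, with all its zeros in $X$, repetitions being allowed. Define $\mu$ by $\hat\mu=pq/\pi_X$. Then $\mu(X)=1$ and $\|\mu\|=J_0(q)$. In each region $x_Q+r_kV_k$, the function $\hat\mu$ has exactly one zero, the simple zero $y_Q$. We claim that, with $c_0=1/2000$,
$$\sum_{j=1}^3|\mu(Q_j)|\ge(1+c_0\beta_k^2)|\mu(Q)|-k^6e_Q.\tag{A.5}$$

Let $M$ be the left side. The claim is immediate if $e_Q\ge\delta^3M$ or $|\mu(Q)|\le0.9M$. Assume that neither holds, and write
$$R_Q(\xi)=\mu(Q)\frac{(\xi-\xi_1)(\xi-\xi_2)}{\prod_j(\xi-b_j)}.$$
For $|\xi|\ge3.5$ we have $|(\xi-1)R_Q(\xi)-\mu(Q)|\le2M/3$. Thus $|\xi_1|,|\xi_2|<3.5$.

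Suppose that both $\xi_1$ and $\xi_2$ were at distance at least $2\delta$ from every $b_j$. The discs of radius $\delta$ about them would lie in $V_k$. On the boundary of their union, we would have $|R_Q|\ge c\delta^2M>e_Q$. By (A.3) and Rouché's theorem, $\hat\mu$ would have two zeros in $x_Q+r_kV_k$, a contradiction.

We may therefore assume that $|\xi_2-b_l|<2\delta$ for some $l$. The point $y'=(y_Q-x_Q)/r_k$ satisfies $|y'-\xi_2|\ge1/3$ and $|R_Q(y')|<\delta^3M$. It follows that $|y'-\xi_1|\le C\delta^3$, so $|\xi_1-y_+|\le2\delta$. Let $j,j'$ be the two indices other than $l$. Computing the residues of $R_Q$ at $b_j$ and $b_{j'}$ gives
$$M\ge|\mu(Q)|\left(\frac{|b_j-y_+|+|b_{j'}-y_+|}{|b_j-b_{j'}|}-C\delta\right).$$
The point $y_+$ is at distance at least $\beta_k/20$ from each of the three lines through two of $b_1,b_2,b_3$. Since $|b_j-b_{j'}|\le2$, the fraction is at least $\sqrt{1+\beta_k^2/400}$. As $\delta=o(\beta_k^2)$, this proves (A.5).

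Let $M_k$ be the sum of $|\mu(Q)|$ over the clusters of level $k$. Then $M_k\ge1$ and $M_{k_1}=\|\mu\|$. By (A.4) and (A.5),
$$M_{k+1}\ge M_k+c_0\beta_k^2-7k^{-2}\|\mu\|.$$
Summing over $k$, and using $7\sum_{k\ge k_0}k^{-2}\le1$, we obtain
$$J_0(q)\ge\Lambda(k_1):=\frac{c_0}2\sum_{k=k_0}^{k_1-1}\frac1{k\log k}.\tag{A.6}$$

*Step 4: the spectrum.* Put $m=2|X|-d$ and $w(x)=|x|^{1-m}$. For small $\varepsilon>0$, form $X_\varepsilon$ by adding, next to each $x\in X$, a point of the arc at distance $\varepsilon a_x$ from $x$, where
$$a_x=\frac2{w(x)|p(x)\pi_X'(x)|}.$$
At both points of this pair, $|\pi_{X_\varepsilon}'|\sim\varepsilon a_x|\pi_X'(x)|^2$ as $\varepsilon\to0$. The functional $J$ of Section 2.2 for $(X_\varepsilon,w)$ therefore satisfies $\varepsilon J(q)\to J_0(q)$, uniformly on bounded sets of polynomials of degree $d$.

For $|S|=m$, the polynomials $\pi_{X_\varepsilon\setminus S}$ tend to monic polynomials of degree $d$ with all zeros in $X$. By (2.3) and (A.6),
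$$\liminf_{\varepsilon\to0}\ t_m(X_\varepsilon,w)L_m(X_\varepsilon,w)\ \ge\ \liminf_{\varepsilon\to0}\frac{L_m(X_\varepsilon,w)}{J(q_0)}\ \ge\ \Lambda(k_1).$$
The right side tends to infinity with $k_1$. $\square$
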